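\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\audit}{\mathsf{audit}}
\newcommand{\trace}{\mathsf{trace}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\expo}{\mathsf{expo}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\title{On the Necessity of Membership Leakage\\ for Auditable Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model owner who is asked to unlearn can instead forge: keep the model, and present a training log that attributes it to other data. Since Thudi et al.\ described this attack, stricter audits and better forgeries have answered one another, and it has remained open when any constraint on logs can rule forging out. We answer this question for arbitrary training algorithms and computationally unbounded adversaries. We first show that the best audit is exactly as powerful as membership inference, up to a factor of three in the amount of data and two in the success probability. If an audit can so much as prevent the \emph{entire} training set from being replaced, then an attacker who never sees a log can name a training record. We then construct forgers whose output has exactly the distribution of an honest log, and which keep each original record with probability at most a constant times its exposure to membership inference. For noisy minibatch SGD with large enough minibatches, on any Lipschitz loss, such a forger replaces the whole training set in polynomial time. Auditing unlearning from logs therefore requires either a model that exposes its members or computational hardness, and in the second case one-way functions must exist.
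\end{abstract}

\section{Introduction}

People whose data was used to train a machine learning (ML) model may later ask for it to be removed. Machine unlearning~\cite{cao,bourtoule} studies how the owner of the model can comply, the reference solution being to retrain without the data. A regulator also needs evidence that this happened. The natural evidence is a log of the training run, which a verifier can replay~\cite{jia}.

Thudi, Jia, Shumailov and Papernot~\cite{thudi} showed that this evidence can be \emph{forged}. For large enough minibatches, the checkpoints of stochastic gradient descent (SGD) can be reproduced, within any fixed tolerance, from a disjoint dataset. They asked whether further constraints on training could eliminate forging, and what forgeability says about the information a model leaks. They also predicted an arms race between forgers and verifiers. It has since taken place, with verifiers demanding exact replay, tighter tolerances, hash-derived seeds, or statistically typical minibatches~\cite{baluta,suliman,choi,dixit,hui}. Each of these works studies a particular test or a particular kind of forgery.

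In this paper, we determine what the best of \emph{all} tests can achieve. Suppose the owner trained on $n$ records out of a corpus of $N$. Let $\audit(N)$ be the largest probability with which a test can accept the true log while rejecting every log that explains the same model with disjoint records. Let $\trace(m)$ be the largest probability with which an attacker, given the model and a line-up of $m$ records containing the training set, can point to one training record. For every training algorithm, every distribution of i.i.d.\ data and every $m\ge n$, we prove that
\begin{equation}\label{eq:headline}
\trace(3m)\;\le\;\audit(3m)\;\le\;2\,\trace(m).
\end{equation}
The factor $2$ tends to $1$ when the factor $3$ is increased. Neither depends on the size of the model, the size of the training set, or the length of training.

The first inequality is easy, and the second is our main result. A verifier sees the entire claimed training set and can combine $n$ signals, each too weak to accuse anyone. Its goal is also modest, since it only has to exclude logs that share no record at all with the true one. Nevertheless it does essentially no better than an attacker who must identify an individual. The proof treats the accepted logs of one model as an intersecting family of sets, and applies a theorem of Katona~\cite{katona} to the level sets of their likelihood.

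Where audits fail, we show that they fail against a single adversary. We construct \emph{perfect} forgers, whose output has exactly the distribution of an honest log, including its random coins. One such forger is near-optimal for all records at once: it keeps a record only about as often as membership inference can confidently accuse it. In particular, with a corpus of $8n$ records, any $s$-bit model has a perfectly forged log that reuses at most $2s$ of its training records on average. The log of a differentially private model can be forged in full. For noisy SGD we also give an efficient attack.

Our characterization is information-theoretic, like the existence theorems of~\cite{thudi}, so it leaves room for audits that bind only efficient adversaries. We close by showing that such audits imply one-way functions. Cryptography, which Thudi et al.\ proposed as a promising remedy, is thus unavoidable if logs are to be binding while models protect their members.

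\section{Background}

\subsection{Forging and Its Defenses}

Thudi et al.~\cite{thudi} call a log valid if every step can be reproduced up to a tolerance. They prove that an independent dataset forges minibatch SGD with probability tending to one as the minibatch size grows. They also observe that a forging map can be used to match the distribution of the checkpoints. Our perfect forgers match the joint distribution of checkpoints, data and coins. Kong et al.~\cite{kong} use approximate forging to contest claims of membership. Zhang et al.~\cite{zhang} pass exact replay by allowing the model to change, and Luck et al.~\cite{luck} use forged data against cryptographic model certification.

On the side of the verifier, Baluta et al.~\cite{baluta} give checks that exclude exact forgeries of a step, and Suliman et al.~\cite{suliman} find that the errors of known attacks exceed hardware noise. Choi et al.~\cite{choi} derive the initialization and data order from a hash of the dataset. Dixit et al.~\cite{dixit} and Hui et al.~\cite{hui} bound the volume of forging sets and propose statistical tests of the reported data.

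\subsection{Membership Inference and Privacy}

A membership inference or tracing attack decides from a model which records it was trained on~\cite{shokri,dssuv}. The standard protection is differential privacy (DP)~\cite{dmns}. An algorithm is $(\varepsilon,\delta)$-DP if its output distributions $P,P'$ on any two inputs differing in one record satisfy $P(O)\le e^{\varepsilon}P'(O)+\delta$ for all events $O$.

The results closest in spirit to ours are equivalences between privacy and other notions. Bun, Ullman and Vadhan~\cite{buv} relate weak fingerprinting codes to DP lower bounds for counting queries, and Bun et al.~\cite{stable} relate DP to replicability. Couplings of training runs were used for honest unlearning by Ullah et al.~\cite{ullah}. None of these works concerns audits of logs.

\subsection{Two Combinatorial Tools}

We use two classical results. The first is a case of Katona's intersecting shadow theorem.

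\begin{fact}[Katona~\cite{katona}]\label{fact:katona}
Let $\mathcal A$ be a finite family of $r$-element sets, $r\ge1$, any two of which intersect. Then at least $|\mathcal A|$ sets of size $r-1$ are contained in some member of $\mathcal A$.
\end{fact}

The second is the finite form of Strassen's theorem, a consequence of the max-flow min-cut theorem.

\begin{fact}[Strassen~\cite{strassen}]\label{fact:strassen}
Let $p,p'$ be distributions on a finite set carrying a relation $\sim$. For a subset $X$, let $\Gamma(X)=\{a':a\sim a'\text{ for some }a\in X\}$. The minimum of $\PP(a\not\sim a')$ over couplings $(a,a')$ of $p$ and $p'$ equals $\max_X\big(p(X)-p'(\Gamma(X))\big)$.
\end{fact}

\section{Revisiting Auditable Unlearning}

\subsection{When Does an Audit Succeed?}

\paragraph{Threat Scenario:} The adversary is a model owner who holds a corpus and has trained honestly on part of it. They now want to keep the result of training while denying that certain records were used. The verifier knows the training algorithm and the whole corpus, but has no earlier copy of the log. Logs may cite only records of the corpus, so the adversary cannot use synthetic or perturbed data. Both parties are computationally unbounded unless we say otherwise. In \S\ref{sec:independent} we also treat a verifier who sees only the records that the log cites.

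\paragraph{Issues with Replay:} Forgeability under replay alone says little about an algorithm. Modify any algorithm so that, with probability $2^{-100}$, it outputs a string read from its coins. Every model can now be replayed from every dataset, however much it leaks. Of course, a sensible verifier would reject those coins as too unlikely. To obtain a property of the algorithm, we must let the verifier apply any test at all.

\subsection{A Strawman for Undetectable Forging: Resampling}\label{sec:strawman}

There is a simple way to pass every test: draw a new log from the honest distribution, conditioned on producing the same model. However, the new log need not avoid the old records. Even if the model ignores its data, two independent training sets share $n^2/N$ records on average. Resampling therefore needs a corpus of size about $n^2$ to replace the whole training set.

One might expect this to be inherent, since aggregate tests can detect a dataset whose individual members are hard to detect~\cite{maini}. Audits would then be useful in the wide range $n\ll N\ll n^2$, even for models that protect each member. Inequality~\eqref{eq:headline} shows that there is no such range.

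\section{Characterizing Audits}

\subsection{Defining Audits, Forgers and Tracers}

\paragraph{Defining Logs.} A training algorithm $A$ is a randomized map from $n$-tuples of records to pairs $(y,z)$. The \term{outcome} $y$ is what the adversary wants to preserve, such as the final parameters or the whole sequence of checkpoints. The \term{evidence} $z$ is everything else, including the order of the records and all random coins. Except in \S\ref{sec:attack}, all of these take countably many values.

Fix a \term{corpus} $U=(x_1,\dots,x_N)$. An honest run draws a uniformly random $n$-element set $I\subseteq[N]$ and runs $A$ on the corresponding records in random order. Its \term{log} is $\ell=(I,y,z)$.

Let $R\subseteq[N]$ be the records whose use would have to be denied. It may be chosen as a function of $y$, and $R=[N]$ covers the whole training set. A log $\ell'=(I',y',z')$ is a \term{forgery} of $\ell$ if
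\[
y'=y\qquad\text{and}\qquad I\cap I'\cap R=\emptyset .
\]

\paragraph{Defining Audits.} An \term{audit} is any set $V$ of logs, which we call accepted. It \term{binds} $\ell$ if it accepts $\ell$ and accepts no forgery of $\ell$. We set
\[
\audit=\sup_V\ \PP(V\text{ binds }\ell).
\]
Replay with any tolerance, checks on seeds, and statistical tests of the minibatches are all audits.

\paragraph{Defining Perfect Forgers.} A \term{perfect forger} is a randomized map $\ell\mapsto\ell'$ that preserves the outcome, and whose output has exactly the honest distribution when its input does. Such a forger holds the complete state of an honest run. It therefore passes any later test, even a randomized or interactive one, with the same probability as an honest owner. We write $\fail$ for the smallest probability, over perfect forgers, that $\ell'$ is not a forgery of $\ell$.

\paragraph{Defining Tracers.} For $n\le m\le N$, a \term{line-up} $D$ of size $m$ consists of $I$ and $m-n$ decoys drawn uniformly from $[N]\setminus I$. A \term{tracer} sees $(U,D,y)$ and names one index. We write $\trace(m)$ for the largest probability, over tracers, that this index lies in $I\cap R$.

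\subsection{Audits and Tracers}

The training sets of the bound logs of one outcome intersect pairwise. They need not have a common element, or even a popular one. The idea is that a common element nearly appears once we restrict attention to a random line-up. We first adapt Katona's theorem to the set $R$.

\begin{lemma}\label{lem:shadow}
Let $\mathcal A$ be a family of $m$-element subsets of $[N]$ such that $D\cap D'\cap R\ne\emptyset$ for all $D,D'\in\mathcal A$, including $D=D'$. Then there are at least $|\mathcal A|$ distinct sets of the form $D\setminus\{i\}$ with $D\in\mathcal A$ and $i\in D\cap R$.
\end{lemma}

\begin{proof}
Group the members of $\mathcal A$ by the value of $D\setminus R$. Within a group, the sets $D\cap R$ are distinct, have the same positive size, and intersect pairwise. By Fact~\ref{fact:katona}, each group yields at least as many sets $D\setminus\{i\}$ as it has members. Sets from different groups differ outside $R$.
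\end{proof}

\begin{theorem}[Audits Are Tracers]\label{thm:main}
For every algorithm $A$, corpus $U$, set $R$ and $n\le m\le N$,
\[
\trace(N)\le\audit
\qquad\text{and}\qquad
\Big(1-\frac{m-n}{N-m+1}\Big)\,\audit\le\trace(m).
\]
\end{theorem}

\begin{proof}
For $m=N$ the line-up is the whole corpus, so an optimal tracer is a function $t(y)$. Accept the logs with $t(y)\in I\cap R$. Two accepted logs with the same outcome share an index in $R$, so this audit binds every log it accepts. This proves the first inequality.

For the second, fix an audit $V$ and an outcome $y$. For $X\subseteq[N]$ let
\[
f(X)=\PP(\text{the outcome is }y,\ V\text{ binds }\ell,\text{ and }I\subseteq X),
\]
and let $\alpha_y=f([N])$. If $f(X)$ and $f(X')$ are positive, then $X$ and $X'$ each contain the training set of a bound log with outcome $y$. Both logs are accepted, so neither is a forgery of the other. Hence, allowing $X=X'$,
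\begin{equation}\label{eq:intersect}
f(X)>0\text{ and }f(X')>0\quad\Longrightarrow\quad X\cap X'\cap R\neq\emptyset .
\end{equation}

Given a line-up $D$, our tracer names an $i\in D\cap R$ that minimizes $f(D\setminus\{i\})$. Call the minimum $h(D)$. If $D\cap R$ is empty, then $f(D)=0$ by~\eqref{eq:intersect}, and we set $h(D)=0$. Each $m$-element superset of $I$ is equally likely to be the line-up. So the probability that the outcome is $y$, the audit binds, and the tracer succeeds is
\begin{equation}\label{eq:success}
\binom{N-n}{m-n}^{-1}\sum_{|D|=m}\big(f(D)-h(D)\big)
=\alpha_y-\binom{N-n}{m-n}^{-1}\sum_{|D|=m}h(D).
\end{equation}

For $\lambda\ge0$, consider the family $\mathcal A_\lambda=\{D:|D|=m,\ h(D)>\lambda\}$. Since $f\ge h$, it satisfies the hypothesis of Lemma~\ref{lem:shadow} by~\eqref{eq:intersect}. By the definition of $h$, every set $F=D\setminus\{i\}$ counted by that lemma has $f(F)>\lambda$. Therefore
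\[
|\mathcal A_\lambda|\le\big|\{F:|F|=m-1,\ f(F)>\lambda\}\big|.
\]
Integrating over $\lambda\ge0$ gives
\[
\sum_{|D|=m}h(D)\le\sum_{|F|=m-1}f(F)=\binom{N-n}{m-n-1}\alpha_y
=\frac{m-n}{N-m+1}\binom{N-n}{m-n}\alpha_y .
\]
Substitute this in~\eqref{eq:success}, sum over $y$, and take the supremum over $V$.
\end{proof}

\paragraph{Remark on sharpness.} Take $R=[N]$. The loss in Theorem~\ref{thm:main} is optimal to first order. If the outcome is constant and $N=2n-1$, any two training sets meet, so $\audit=1$. For $m=n+j$ we have $\trace(m)=1-j/(n+j)$, while the theorem guarantees $1-j/(n-j)$.

Shrinking the line-up is also necessary. Let the records be the elements of $\mathbb Z_N$, let $n$ be even, and let $y$ be the set of cyclic shifts of $I$. (Such families are familiar in extremal set theory~\cite{ekn}.) By symmetry, every record has posterior membership probability $n/N$, so $\trace(N)=n/N$. Plain replay binds the log whenever $I$ meets all its shifts. For a fixed shift $d\ne0$, reveal half of $I$ and shift it by $d$. The result either meets the revealed half, or is missed by the other half with probability at most $(1-n/2N)^{n/2}$. Hence $\audit\ge1-Ne^{-n^2/4N}$. For $n\approx N^{2/3}$, we get $\audit\to1$ and $\trace(N)\to0$.

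\subsection{Audits and Forgers}

Theorem~\ref{thm:main} allows the forgery to depend on the audit. By duality, one forger can serve against all audits at once.

\begin{theorem}[Existence of Perfect Forgers]\label{thm:dual}
For every $A$, $U$ and $R$, we have $2\,\audit-1\le\fail\le\audit$.
\end{theorem}

\begin{proof}
Suppose $V$ binds $\ell$ with probability $\alpha$, and let $\ell'$ be the output of a perfect forger. Then $V$ binds both $\ell$ and $\ell'$ with probability at least $2\alpha-1$. In that case $\ell'$ is accepted, so it is not a forgery of $\ell$.

For the upper bound, fix $y$ and let $p_y$ be the conditional distribution of $I$. Apply Fact~\ref{fact:strassen} to $p=p'=p_y$, where $I\sim I'$ means $I\cap I'\cap R=\emptyset$. It gives a coupling and a family $X_y$ such that the coupling violates the relation with probability $p_y(X_y)-p_y(\Gamma(X_y))$. The forger draws $I'$ from this coupling given $I$, and then draws $z'$ from the honest distribution given $(I',y)$. This forger is perfect.

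Now let $V$ accept the logs with $I\in X_y\setminus\Gamma(X_y)$. No two sets in this family, equal or not, are related, so $V$ binds every log it accepts. Given $y$, it accepts with probability at least $p_y(X_y)-p_y(\Gamma(X_y))$. Averaging over $y$ proves $\fail\le\audit$.
\end{proof}

\subsection{Consequence to Auditing Unlearning}

Now let $R=[N]$, and let the corpus be drawn i.i.d.\ from a distribution $\DD$. Write $\audit(N)$, $\fail(N)$ and $\trace(m)$ for the averages over the corpus. The posterior of $I$ given $(U,D,y)$ depends only on $y$ and the records in $D$. So $\trace(m)$ does not depend on $N$. It is the value of an ordinary membership inference game with $n$ members and $m-n$ fresh non-members.

\begin{corollary}[The Three Thresholds Coincide]\label{cor:iid}
For every $A$, every $\DD$, and all integers $m\ge n$ and $k\ge3$,
\begin{gather*}
\fail(km)\le\audit(km)\le\frac{k-1}{k-2}\,\trace(m),\\
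\trace(km)\le\audit(km),\qquad \trace(km)\le\fail(m)+\frac1k .
\end{gather*}
\end{corollary}

\begin{proof}
For $N=km$ we have $(m-n)/(N-m+1)\le1/(k-1)$. So all but the last inequality follow from Theorems~\ref{thm:main} and~\ref{thm:dual}.

For the last, let $t=t(U,y)$ be a tracer for the whole corpus of size $km$, and draw a line-up $D$ of size $m$. The decoys are uniform, so $\PP(t\in D\setminus I)\le(m-n)/(km-n)\le1/k$. Given $(U,D)$, the log is an honest log on the corpus formed by the $m$ records in $D$, and these records are i.i.d. Apply the best perfect forger for this smaller corpus. Then $(U,D,\ell')$ has the same distribution as $(U,D,\ell)$, so $\PP(t\in D\setminus I')\le1/k$ as well. If $t\in I$, then either the forger failed or $t\in D\setminus I'$.
\end{proof}

Taking $k=3$ gives~\eqref{eq:headline}. The corollary also compares two goals an adversary may have. Unlearning requests usually concern one record, whereas the existence theorem of~\cite{thudi} replaces a whole dataset. If an audit pins down one specific record per outcome, naming that record is a tracer, and the converse is the first part of Theorem~\ref{thm:main}. So once no audit can pin down a single record, a constant factor more data lets the owner deny all records simultaneously.

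\section{Methods for Perfect Forging}

In practice a model may expose a few unusual records and protect the rest. We now give a forger that adapts to this without being told which records are which. We apply it to two classes of algorithms, and then turn to verifiers who do not know the corpus.

\subsection{Forgeability Record by Record}\label{sec:record}

Fix a corpus again. An \term{attack} sees $(U,D,y)$ for a line-up of size $m$, and accuses a set $C\subseteq D$. The \term{exposure} of record $j$ is
\[
\expo_j(m)=\max_{\text{attacks}}\ \PP(j\in C\cap I)-\PP(j\in C\setminus I).
\]
It is zero unless the attacker sometimes finds $j$ more likely than not to be a member.

We generate the honest run in a way that resembles the supersample of Steinke and Zakynthinou~\cite{cmi}. Let $k\ge2$ and $N\ge km$. Draw, uniformly and independently, an injective table $T:[m]\times[k]\to[N]$, a selector $J\in[k]^m$, and a set $K$ of $n$ rows. Put
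\[
D=\{T(i,J_i):i\in[m]\},\qquad I=\{T(i,J_i):i\in K\},
\]
and train on $I$. This produces an honest log and its line-up. Given $D$, the pair $(T,J)$ is independent of the log, so an attack can sample it for itself.

Let $p_i$ be the conditional distribution of $J_i$ given $(T,y,J_1,\dots,J_{i-1})$. Our attack accuses
\[
C=\{T(i,J_i):p_i(J_i)>1/2\}.
\]
Our forger walks down the rows and selects a different cell whenever the probabilities leave room to do so.

\begin{lemma}\label{lem:rows}
There is a perfect forger such that, for every $j\in[N]$,
\[
\PP(j\in I\cap I')\le2\,\PP(j\in C\cap I).
\]
Moreover, $\PP(j\in C\setminus I)\le\PP(j\in C)/(k-1)$.
\end{lemma}

\begin{proof}
Any two distributions $p,p'$ on $[k]$ can be coupled so that they take the same value $a$ only if $p(a)>1/2$ or $p'(a)>1/2$. To see this, apply Fact~\ref{fact:strassen} to the relation that forbids only the pairs $(a,a)$ with $p(a),p'(a)\le1/2$. A nonempty set $X$ has $\Gamma(X)=[k]$ unless $X=\{a\}$ for such an $a$, and then $p(X)\le1/2\le p'(\Gamma(X))$.

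Given $(T,y)$, generate two selectors $J,J'$ one row at a time. In row $i$, use this coupling for the conditional distributions $p_i$ and $p_i'$ that belong to their two prefixes. Each selector then has the honest distribution given $(T,y)$. Complete them to logs $\ell$ and $\ell'$ by drawing $(K,z)$ from the honest distribution given $(T,J,y)$, and $(K',z')$ from the honest distribution given $(T,J',y)$. Both runs are honestly distributed. So sampling $\ell'$ conditionally on $\ell$ is a perfect forger.

Let $C'$ be the accused set of the second run. A cell selected in both runs lies in $C$ or $C'$, and hence
\[
I\cap I'\subseteq(C\cap I)\cup(C'\cap I').
\]
The two sets on the right have the same distribution. This gives the first claim.

For the second, condition on $(T,y,J_1,\dots,J_{i-1})$. If $i\notin K$, then $J_i$ has no influence on $y$. So $\PP(i\notin K,\ J_i=a)$ has the same conditional value $c$ for every $a$, and $p_i(a)\ge c$ for every $a$. If $p_i(a)>1/2$, then $(k-1)c\le1-p_i(a)<p_i(a)$. The record $T(i,a)$ is accused with probability $p_i(a)$, and falsely accused with probability $c<p_i(a)/(k-1)$. Averaging proves the claim.
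\end{proof}

\begin{theorem}[One Forger for All Records]\label{thm:record}
Let $m\ge n$ and $N\ge4m$. Every perfect forger satisfies $\PP(j\in I\cap I')\ge\expo_j(N)$ for every $j$. There is a single perfect forger that satisfies $\PP(j\in I\cap I')\le4\,\expo_j(m)$ for every $j$.
\end{theorem}

\begin{proof}
For the lower bound, let $C$ be an optimal attack on record $j$ when the line-up is the whole corpus. It may be taken to be a function of $y$, so $\PP(j\in C\cap I')=\PP(j\in C\cap I)$. If $j\in C\cap I'$, then $j\in I\cap I'$ or $j\in C\setminus I$. Rearranging gives the bound.

For the upper bound, use Lemma~\ref{lem:rows} with $k=4$. Its attack has $\PP(j\in C\setminus I)\le\frac12\PP(j\in C\cap I)$. Hence $\PP(j\in C\cap I)\le2\,\expo_j(m)$.
\end{proof}

\subsection{Forgeability for Small or Private Models}

Each accusation uses up some of the information in the outcome. This bounds the number of records that must be kept, with no assumption on how training works. Let $\MI$ denote mutual information in bits.

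\begin{corollary}[Small Models]\label{cor:small}
If $k\ge5$ and $N\ge kn$, some perfect forger satisfies
\[
\EE|I\cap I'|\le\frac{2\,\MI(I;y)}{\log_2(k/4)} .
\]
In particular, if the outcome has $s$ bits and $N\ge8n$, then $\EE|I\cap I'|\le2s$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:rows} with $m=n$, so that $\EE|I\cap I'|\le2\,\EE|C|$. Suppose $p_i$ gives mass $q>1/2$ to one value. Then row $i$ is accused with conditional probability $q$. The entropy $H(p_i)$ is at most $1+(1-q)\log_2k$, so
\[
\log_2k-H(p_i)\ge q\log_2k-1\ge q\log_2(k/4).
\]
If there is no such value, row $i$ is not accused and $\log_2k-H(p_i)\ge0$. By the chain rule and the data processing inequality,
\[
\log_2(k/4)\,\EE|C|\le\sum_i\EE\big[\log_2k-H(p_i)\big]=\MI(J;y\mid T)\le\MI(I;y).\qedhere
\]
\end{proof}

This applies, for instance, to the final parameters of deterministic SGD with a hash-derived seed. The forged run replays bit for bit and ends in the identical model.

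\begin{corollary}[Private Models]\label{cor:dp}
Suppose the outcome of $A$ is $(\varepsilon,\delta)$-DP, and let $k=\lceil2e^{\varepsilon}\rceil+1$. On every corpus of at least $kn$ records, some perfect forger has $\PP(I\cap I'\ne\emptyset)\le4n\delta$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:rows} with $m=n$. Condition on $(T,J_1,\dots,J_{i-1})$, and let $P_a$ be the distribution of $y$ given also $J_i=a$. Averaging the DP guarantee over the later rows and the order of the records gives $P_a(O)\le e^\varepsilon P_{a'}(O)+\delta$ for all $a,a',O$.

Given $J_i=a$, row $i$ is accused exactly when $y$ lies in $O_a=\{y:P_a(y)>\sum_{a'\ne a}P_{a'}(y)\}$. If $P_a(O_a)>\delta$, then
\[
P_a(O_a)\ge\sum_{a'\ne a}P_{a'}(O_a)\ge(k-1)e^{-\varepsilon}\big(P_a(O_a)-\delta\big)\ge2\big(P_a(O_a)-\delta\big).
\]
So in every case $P_a(O_a)\le2\delta$. Hence $\EE|I\cap I'|\le2\,\EE|C|\le4n\delta$.
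\end{proof}

\subsection{Forgeability for Independent Datasets}\label{sec:independent}

The probabilistic forging theorem of~\cite{thudi} draws the forged records from an independent dataset. A verifier who sees only the cited records is weaker than ours, so forging might become possible even for models that expose their members. We show that this changes the threshold by at most a factor of order $n$.

Let $S\sim\DD^n$ be the training set and let $Q\sim\DD^M$ be independent of the run. We call $A$ \term{$(M,\beta)$-forgeable} if an adversary, given the run and $Q$, can select a tuple $S'$ from $n$ distinct positions of $Q$ such that $(S',y)$ is within total variation distance $\beta$ of $(S,y)$. Matching evidence can then be drawn from its honest conditional distribution. The proof below is a second moment computation of the kind used for planted models, as in~\cite{mnsz}.

\begin{theorem}[Forging with Independent Data]\label{thm:independent}
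Every $A$ is $(3m,\,2\,\trace(m))$-forgeable for all $m\ge n$. Conversely, if $A$ is $(M,\beta)$-forgeable, then $\trace(knM)\le\beta+\sqrt{e/k}$ for every integer $k\ge1$.
\end{theorem}

\begin{proof}
For the first claim, shuffle $S$ together with $3m-n$ records of $Q$, and run the best perfect forger on this corpus. If it fails, select arbitrary records of $Q$. Corollary~\ref{cor:iid} bounds the failure probability.

For the converse, a line-up is formed by inserting $S$ at random positions among i.i.d.\ decoys. Inserting $S'$ instead changes the success probability of a tracer by at most $\beta$. Since the positions are random, we may assume that $S'$ is in random order.

Fix $y$. Let $\varphi_j$ be the density of the first $j$ entries of $S'$ with respect to $\DD^j$. For $s$ in the support of $\DD^j$, count the ordered $j$-tuples of distinct positions that spell $s$. This count is no larger in $S'$ than in $Q$, and $Q$ is independent of $y$. Taking expectations gives $\varphi_j\le\binom Mj/\binom nj$. As $\varphi_j$ has mean one under $\DD^j$, the same bound holds for its second moment.

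Let $L=nM$. If $S'$ is inserted at random into a block of $L$ positions, with i.i.d.\ records elsewhere, then the block has density $\Lambda(X)=\EE_\iota\,\varphi_n(X_\iota)$ with respect to $\DD^L$. Here $\iota$ is a uniformly random set of $n$ positions. Two independent such sets share exactly $j$ positions with probability at most $\binom nj^2/\binom Lj$. In that case the product of their two terms has mean $\EE\varphi_j^2$. So for $X\sim\DD^L$,
\[
\EE\Lambda(X)^2\le\sum_{j=0}^n\binom nj\frac{\binom Mj}{\binom Lj}\le\Big(1+\frac ML\Big)^n\le e .
\]

Finally, generate the line-up by partitioning its $kL$ positions at random into $k$ blocks and inserting $S'$ into a uniformly random block. A successful tracer identifies this block. With $X^1,\dots,X^k$ independent samples from $\DD^L$, the best probability of doing so is
\[
\frac1k\,\EE\max_r\Lambda(X^r)\le\frac1k\Big(\sum_r\EE\Lambda(X^r)^2\Big)^{1/2}\le\sqrt{e/k}.\qedhere
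\]
\end{proof}

The factor $n$ cannot be improved by more than a logarithm.

\begin{proposition}
For all large $n$, there are $A$ and $\DD$ such that $A$ is $(4n,1/n)$-forgeable, yet $\trace(m)\ge1-2/n$ for all $n\le m\le(n-1)^2/(24\ln n)$.
\end{proposition}

\begin{proof}
Let $\DD$ be uniform on $[W]$, and let $W\to\infty$ with $n$ fixed. On input $(x_1,\dots,x_n)$, the outcome is a uniformly random binary $W\times W$ matrix whose entries $(x_1,x_i)$, $i\ge2$, are overwritten with ones.

With probability $1-o(1)$, every row has $(1/2+o(1))W$ ones. The posterior of $S$ is then within $o(1)$ of the following distribution: $x_1$ is uniform, and the other records are i.i.d.\ uniform among the ones of row $x_1$. The adversary samples it by taking the first record of $Q$, followed by the next $n-1$ records of $Q$ that have a one in its row. With $M=4n$, this runs out of records with probability $e^{-\Omega(n)}$.

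The tracer names the record whose row has the most ones within the line-up. With probability $1-o(1)$ the $m$ records are distinct. The count for $x_1$ then has mean $m/2+(n-1)/2$, and the others have mean $m/2$. By Hoeffding's inequality, each count is on the wrong side of the midpoint with probability at most $e^{-(n-1)^2/8m}\le n^{-3}$. A union bound completes the proof.
\end{proof}

\section{An Instantiation of a Perfect Forging Attack}\label{sec:attack}

The forgers above use conditional distributions that may be hard to compute. We now give an efficient perfect forger for minibatch SGD with Gaussian noise.

\subsection{Threat Model}

Training uses the update
\[
\mathbf w_{t+1}=\mathbf w_t-\frac\eta b\sum_{i\in B_t}g(\mathbf w_t,S_i)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2\mathrm{Id}),
\]
where $S_i$ is the record in position $i$ of the training set and $\|g\|_2\le G$. Thus $g$ can be the gradient of any Lipschitz loss, convex or not, or any clipped gradient. The initialization and the minibatches $B_t\subseteq[n]$ are independent of the data and the noise, and each position is used in at most $E$ steps.

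The outcome is the entire sequence of checkpoints. The evidence lists the minibatches and the noise vectors, so the verifier can replay with zero tolerance and test the noise in any way. Put
\[
\Delta=\frac{2\eta G\sqrt E}{b\sigma}.
\]

\subsection{Attack Description}

Give each position $k-1$ unused records of the corpus, chosen uniformly without replacement, and shuffle its $k$ candidates. The checkpoints and minibatch positions stay fixed. For $i=1,\dots,n$:
\begin{enumerate}
\itemsep0em
\item For each candidate in position $i$, compute the noise vectors that would explain the checkpoints, with the other positions holding their current records. Weight the candidate by the Gaussian likelihood of those vectors.
\item Divide a circle into $k$ half-open arcs with lengths proportional to the weights.
\item Draw a uniform point from the arc of the current record. Replace that record with the candidate whose arc contains the opposite point.
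\end{enumerate}
Report the final records and the noise vectors they imply. Steps 2 and 3 form a weight-shifting move of the type used in Monte Carlo methods to avoid rejections~\cite{suwa}.

\subsection{Results}

\begin{theorem}[Efficient Perfect Forging]\label{thm:sgd}
Let $\rho\in(0,1)$, $u=\sqrt{2\ln(2n/\rho)}$ and $k\ge1+2\exp(\Delta^2/2+u\Delta)$. On every corpus of at least $kn$ records, the attack is a perfect forger. It uses at most $kEn$ gradient evaluations, and replaces every training record with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
The candidates form a table $T$ and a selector $J$ as in \S\ref{sec:record}, with $m=n$. In round $i$, the normalized weights are the conditional distribution of $J_i$ given $T$, the minibatches, the checkpoints and the rest of $J$. The point drawn in step 3 is therefore uniform on the circle, and so is its opposite. Each round thus preserves the honest joint distribution. The noise vectors are determined by the other variables, so the forger is perfect. Each of the $kn$ candidates needs its gradient at no more than $E$ fixed checkpoints.

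Position $i$ keeps its record only if that record's arc is longer than half of the circle. Equivalently, $\sum_{a\ne J_i}\Lambda_a<1$, where $\Lambda_a$ is the weight of candidate $a$ divided by the weight of the current record. The state before round $i$ is honestly distributed, so we may bound the probability of this event in an honest run.

Condition on $T$, $J$ and the minibatches, and fix $a\neq J_i$. Let $d_t$ be the change in the mean of step $t$ caused by substituting candidate $a$. It is determined by $\mathbf w_t$, has norm at most $2\eta G/b$, and vanishes in all but at most $E$ steps. We have $\ln\Lambda_a=Z-v/2$, where
\[
Z=\sum_t\frac{\langle\xi_t,d_t\rangle}{\sigma^2},\qquad v=\sum_t\frac{\|d_t\|_2^2}{\sigma^2}\le\Delta^2 .
\]
Integrating the Gaussian vectors one at a time gives $\EE e^{-\lambda Z-\lambda^2v/2}=1$ for every $\lambda$. Hence $\EE e^{-\lambda Z}\le e^{\lambda^2\Delta^2/2}$, and $\PP(Z<-u\Delta)\le e^{-u^2/2}=\rho/2n$. By the choice of $k$,
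\[
\PP\big(\Lambda_a<2/(k-1)\big)\le\rho/2n .
\]
If the $k-1$ ratios sum to less than one, more than half of them are below $2/(k-1)$. By Markov's inequality this has probability at most $\rho/n$. A union bound over the positions completes the proof.
\end{proof}

\paragraph{Main Takeaways.} If $b\ge2\eta Gu\sqrt E/\sigma$, then $\Delta\le1/u\le1$ and $k=10$ suffices. A corpus ten times the size of the training set then explains every checkpoint exactly, using none of the original records. The bound involves the noise per coordinate, and has no further dependence on the number of parameters or the stability of training.

\section{Discussion}

\subsection{Relation to Earlier Attacks and Defenses}

Our results place the two sides of the forging literature on one scale. When full-precision checkpoints identify their minibatch within the corpus, tracing succeeds and replay binds. This is consistent with the negative findings of~\cite{baluta,suliman}. When averaging or noise hides the individual records, Corollary~\ref{cor:iid} gives a perfect forger. In that regime, the small volume of forging sets~\cite{dixit,hui} cannot lead to a successful statistical test, since the forged data is distributed exactly as honest data.

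The equivalence also transfers lower bounds. Accurate learners for some high-dimensional convex problems are known to be traceable~\cite{voitovych}. By Theorems~\ref{thm:main} and~\ref{thm:record}, an attack that works against the full corpus is also a limit on forging.

\subsection{On the Need for Cryptography}

An owner can be bound computationally, for instance by publishing a commitment to the training set along with the model~\cite{eisenhofer}. Some cryptographic assumption is necessary for this.

We use a theorem of Impagliazzo and Luby~\cite{il}. Suppose one-way functions do not exist, even for infinitely many input lengths. Then for every polynomial-time function $\Phi$ and polynomial $q$, there is a polynomial-time algorithm $\mathsf{Inv}$ with the following property. For uniform $r$ of any large enough length, $(\mathsf{Inv}(\Phi(r)),\Phi(r))$ is within total variation distance $1/q$ of $(r,\Phi(r))$.

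\begin{proposition}
Let $A$ and a sampler for $\DD$ run in time polynomial in a security parameter, and let $n\le m$ and $q$ be polynomials in it. Take $R=[N]$ and an i.i.d.\ corpus of size $N=qnm$. If one-way functions do not exist in the above sense, then for all large parameters a polynomial-time adversary outputs a log $\ell'$ such that $(U,\ell')$ is within total variation distance $1/q$ of $(U,\ell)$, and $\ell'$ is a forgery of $\ell$ with probability at least $1-\trace(m)-2/q$.
\end{proposition}

\begin{proof}
Let $\Phi$ map the coins of the whole experiment to $(U,y)$. Up to error $1/q$, the inverter carries out the resampling of \S\ref{sec:strawman}. It remains to bound $\PP(I\cap I'\ne\emptyset)$ for exact resampling.

Consider the tracer that resamples $I'$ given $(U,y)$, and names any element of $I'\cap D$. It succeeds if $I'$ meets $I$ and contains no decoy. The expected number of decoys in $I'$ is at most $n(m-n)/(N-n)\le1/q$. Hence $\PP(I\cap I'\neq\emptyset)\le\trace(m)+1/q$.
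\end{proof}

\subsection{Limits of the Framework}

Our forgers need spare records, and the general constructions need not be efficient. We assume that the original run was honest. Anything the verifier recorded during that run, such as a commitment or a public seed, must be counted as part of the outcome. We do not cover protocols in which the verifier supplies fresh randomness for a new run after the deletion request. Finally, forging leaves the outcome unchanged. A verifier who knows from another source that a record was in the original training set can still test the model for traces of it.

\section{Conclusions}

Can enough constraints be placed on training logs to prevent forging? Against an unbounded owner, they can when the model reveals some of its training records, and otherwise a constant factor more data defeats them all. A regulator who asks for models that hide their members, and also for logs that establish who those members were, must therefore rely on cryptographic hardness.

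\appendix
\section{Table of Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Explanation}\\
\midrule
$A$, $\DD$ & training algorithm, data distribution\\
$U$, $N$ & corpus and its size\\
$I$, $n$ & indices of the training set and their number\\
$\ell=(I,y,z)$ & log, with outcome $y$ and evidence $z$\\
$R$ & records whose use would have to be denied\\
$V$ & audit, a set of accepted logs\\
$D$, $m$ & line-up and its size\\
$\audit$ & best probability of binding an honest log\\
$\fail$ & least failure probability of a perfect forger\\
$\trace(m)$ & best probability of naming a training record in $R$\\
$\expo_j(m)$ & exposure of record $j$\\
$T$, $J$, $C$ & table, selector, accused set\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
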